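# Bias of matching prior to a Difference in Differences analysis when perfect matches do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluations of principal turnover, like many policy studies, match treated units to controls on covariates and past outcomes and then run a Difference in Differences (DiD) analysis. Ham and Miratrix derived the bias of this procedure when parallel trends fails. They assumed that every match is perfect and left imperfect matching open. We remove that assumption. For nearest neighbor matching with replacement, we give the exact bias for any number of controls $n$, any number of matches $M$, any dimension and any quadratic metric. Their formulas are the limit $n/M\to\infty$. We then show that matching from a finite pool acts like perfect matching on variables with added measurement error, whose size solves a scalar equation in $\log(n/M)$. The error bounds are nonasymptotic and uniform in the dimension and the metric. With $T$ pre-treatment periods, perfect matching predicts bias of order $1/T$. For single matches and $\log n\ll T\le n^{2-\varepsilon}$, the actual bias has order $1/\sqrt{T\log n}$ under Euclidean matching, and it converges to the unmatched bias under Mahalanobis matching. We also treat general selection mechanisms and non-Gaussian confounders, and we revise the rule for when to match.

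## 1 Introduction

Bartanen et al. (2019) used a DiD analysis to measure how student achievement responds when a school loses its principal. Such schools were often already in decline, so the authors first built a comparison group with similar covariates and past achievement. Ham and Miratrix (2024) used this study to ask when matching lowers the bias of DiD. Their main theorem shows that matching on past outcomes removes a share of the latent imbalance equal to the reliability of those outcomes, but cancels the second difference.

That theorem supposes that each treated unit has a control with identical matching variables. Under this idealization, a longer history raises reliability at no cost. In a finite pool, it also makes close matches harder to find. Ham and Miratrix note this tension and leave it, along with the bias under imperfect matching, to future work. We resolve both for nearest neighbor matching with replacement.

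Related work falls into three groups. The first compares matching and DiD when their identifying assumptions fail (Chabé-Ferret, 2015; Daw and Hatfield, 2018; Ding and Li, 2019; Park and Sasaki, 2026). The closest is Ge and Ham (2026), who add variance results and replace normality by conditions on conditional moments, while keeping asymptotically perfect matches.

The second group studies matching discrepancies. Rubin (1976) and Rubin and Thomas (1992) show that affinely invariant matching removes the same fraction of imbalance in every direction, and Rubin (1980) measures that fraction by simulation. Abadie and Imbens (2006) obtain bias of order $n^{-2/d}$ in fixed dimension $d$ with compact support. Viel (2026) treats unbounded supports. Liu and Vazquez-Bare (2026) bound and correct the matching bias of DiD in fixed dimension under conditional parallel trends.

The third group uses long histories to locate neighbors in a latent space and proves convergence rates (Feng, 2023; Zhang, 2026). To our knowledge, none of these works gives the bias at every pool size, or its leading term uniformly over dimensions and metrics.

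We borrow one idea from information theory. A close codeword in a large random codebook behaves like an exponentially tilted draw (Dembo and Kontoyiannis, 2002; Kontoyiannis and Zamir, 2006), and our function $R$ below is the corresponding Gaussian rate function. Those results describe averages over coordinates when $\log n$ is proportional to the dimension. DiD bias depends on a single direction whose imbalance may tend to zero, so we need relative error bounds for each coordinate in every regime.

Sections 2 and 3 give the setting. Section 4 states the exact bias and its closed form approximation. Section 5 treats long histories, where the conclusions differ from those under perfect matching. Sections 6 and 7 give guidelines and return to the example.

## 2 Empirical Setting - Principal Turnover in Missouri

The Missouri data contain about 2,400 schools. Ham and Miratrix consider seven covariates and six pre-treatment outcomes. They estimate that perfect matching on the covariates removes 0.012 of bias and that adding the outcomes removes a further 0.0027. The reported treatment effect is about $-0.035$.

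A pool of 2,400 schools cannot supply exact matches in thirteen dimensions. Adding the outcomes also loosens the match on the covariates, which account for most of the benefit. Section 7 illustrates the size of these two effects.

## 3 A Working Model for Imperfect Matching Prior to DiD

### 3.1 The Structural Model

We observe independent samples of $n_1$ treated units ($Z=1$) and $n$ controls ($Z=0$). Write $E_z$ for expectation in group $z$. Periods $0,\dots,T-1$ precede treatment, there is no anticipation, and the target is $\tau=E_1[Y_T(1)-Y_T(0)]$. Ham and Miratrix assume

$$
Y_t(0)=\beta_{0,t}+\beta_{\theta,t}^\top\theta+\beta_{x,t}^\top X+\epsilon_t. \tag{1}
$$

Here $\theta\in\mathbb R^q$ is latent and $X\in\mathbb R^p$ is observed. The errors are i.i.d. $N(0,\sigma_E^2)$ and independent of $(\theta,X,Z)$. Within each group, $\xi=(\theta,X)$ is Gaussian with a common nonsingular covariance $\Omega$.

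For any variable $S$, let $\delta_S=E_1S-E_0S$. Let $\mathbf Y$ be the vector of pre-treatment outcomes, $\bar Y$ its average, and $G=Y_T(0)-\bar Y$ the untreated gain. Let $\Delta=(\Delta_\theta,\Delta_x)$ be the period $T$ slopes minus the average earlier slopes. We match on a vector $W\in\mathbb R^d$ of pre-treatment variables, such as $X$ or $(X,\mathbf Y)$. Our main results need only the following consequence of the model.

**Assumption 1.** In each group $(W,G)$ is Gaussian, with the same covariance in both groups, and $\Sigma=\mathrm{Var}(W\mid Z=0)$ is nonsingular.

This assumption also allows serial correlation, time-varying confounders and a transitory dip among the treated. Write $\Sigma_{GW}=\mathrm{Cov}(G,W\mid Z=0)$ and $\sigma_G^2=\mathrm{Var}(G\mid Z=0)$.

### 3.2 Trends and Perfect Matching

The biases of unmatched DiD and of DiD after perfect matching on $W$ are

$$
B_0=\delta_G,\qquad B_\infty=E_1\big[G-E_0(G\mid W)\big]=B_0-\Sigma_{GW}\Sigma^{-1}\delta_W. \tag{2}
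$$

We assume neither is zero. Theorems 4.1 and 5.1 of Ham and Miratrix evaluate these quantities under (1). For $T=p=q=1$, they obtain $B_0=\Delta_\theta\delta_\theta+\Delta_x\delta_X$ and

$$
B_\infty^{X}=\Delta_\theta\tilde\delta_\theta,\qquad B_\infty^{X,Y}=\beta_{\theta,1}(1-r_{\theta\mid x})\tilde\delta_\theta. \tag{3}
$$

Here $\tilde\delta_\theta$ is the imbalance of $\theta$ after regression on $X$, and $r_{\theta\mid x}=\mathrm{Cor}^2(Y_0,\theta\mid X,Z=0)$ is the reliability.

### 3.3 DiD and Nearest Neighbor Matching

Fix a positive definite matrix $A$ and an integer $1\le M<n$. For treated unit $i$, let $\mathcal J(i)$ contain the $M$ controls with the smallest values of $(W_j-W_i)^\top A(W_j-W_i)$. Controls may be reused. The estimator and its bias are

$$
\hat\tau=\frac1{n_1}\sum_{i:Z_i=1}\Big[(Y_{i,T}-\bar Y_i)-\frac1M\sum_{j\in\mathcal J(i)}(Y_{j,T}-\bar Y_j)\Big],\qquad B_{n,M}=E\hat\tau-\tau. \tag{4}
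$$

Write $\Sigma^{1/2}A\Sigma^{1/2}=O\,\mathrm{diag}(a_1,\dots,a_d)\,O^\top$, with $O$ orthogonal and $a_1\ge\dots\ge a_d>0$. Set $a_j=0$ for $j>d$. Define

$$
m=O^\top\Sigma^{-1/2}\delta_W,\qquad g=O^\top\Sigma^{-1/2}\Sigma_{GW}^\top .
$$

Direction $k$ has weight $a_k$ in the metric, imbalance $m_k$, and coefficient $g_k$ in the regression of the gain. Note that $B_0-B_\infty=g^\top m$ and $|g|\le\sigma_G$. Under (1), $|m|^2\le\delta_\xi^\top\Omega^{-1}\delta_\xi$ for every $T$, because $W$ is an affine function of $\xi$ plus independent noise.

## 4 The Bias of the Matched Estimator

We state the general results first and then specialize. For $v\in\mathbb R^d$ and $U\sim N(0,I_d)$, let

$$
D_v(U)=\tfrac12\sum_j a_j(U_j-v_j)^2,\qquad F_v(y)=P(D_v(U)\le y).
$$

Take independent variables $V\sim N(m,I_d)$, $e^{-\Lambda}\sim\mathrm{Beta}(M+1,n-M)$, and standard exponentials $\mathcal E_1,\mathcal E_2$. For a given $k$, form $\tilde V$ by replacing $V_k$ with $(V_k^2+2\mathcal E_2)^{1/2}$. Let $D^*$ solve $F_{\tilde V}(D^*)=e^{-\Lambda}$.

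**Theorem 4.1 (Exact bias with a finite control pool).** Under Assumption 1,

$$
B_{n,M}=B_\infty+\sum_{k=1}^d\kappa_k\,g_km_k,\qquad \kappa_k=E\left[\frac{F_{\tilde V}(D^*-a_k\mathcal E_1)}{F_{\tilde V}(D^*)}\right]. \tag{5}
$$

Each $\kappa_k$ lies in $(0,1)$, is nonincreasing in $n$, and is nondecreasing in $M$. For a fixed model and metric, $\kappa_k\to0$ as $n/M\to\infty$.

The proof is in Appendix A.1. The number $\kappa_k$ is the fraction of imbalance left in direction $k$. It depends only on the design and the distribution of $W$, so it involves nothing latent. The last assertion recovers the bias formulas of Ham and Miratrix.

We next determine the size of $\kappa_k$. Put $L=\log(n/M)$, and let $\lambda>0$ be the unique solution of

$$
R(\lambda)=L,\qquad R(\mu)=\frac12\sum_{j}\left[\log(1+\mu a_j)-\frac{\mu a_j}{(1+\mu a_j)^2}\right]. \tag{6}
$$

Define

$$
\kappa_k^*=\frac1{1+\lambda a_k},\qquad \nu=\sum_{j=1}^d(1-\kappa_j^*)^2,\qquad B^*=B_0-\Sigma_{GW}\big[\Sigma+(\lambda A)^{-1}\big]^{-1}\delta_W. \tag{7}
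$$

The quantity $\nu$ counts the directions that are effectively matched.

**Theorem 4.2 (Closed form, uniformly in the design).** Fix $b<\infty$ and $\eta\in(2/3,1)$. Set

$$
\zeta_k=0\ \text{ if } a_k\le a_3,\qquad \zeta_k=\Big(\frac Mn\sqrt{a_1/a_k}\Big)^{\eta}\ \text{ otherwise.}
$$

There is a constant $C$, depending only on $(b,\eta)$, such that the following hold under Assumption 1 whenever $|m|\le b$ and $n\ge2M$.

(a) $|B_{n,M}-B^*|\le C\sigma_G|m|/\sqrt\nu$.

(b) $\kappa_k^*/C\le\kappa_k\le C(\kappa_k^*+\zeta_k)$ for every $k$.

(c) If $\nu\ge C$, then $|\kappa_k-\kappa_k^*|\le C\big[\kappa_k^*(1-\kappa_k^*)/\sqrt\nu+\zeta_k\big]$ for every $k$.

(d) $\kappa_k\ge M/\{2n(L+2)\}$ for every $k$.

The proof is in Appendix A.2. Comparing (7) with (2) shows that **$B^*$ is the bias of perfect matching on $W$ plus independent $N(0,(\lambda A)^{-1})$ noise.** A finite pool therefore acts as a second source of unreliability.

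Parts (b) and (c) give relative errors, so they remain informative when $\kappa_k$ is small. The term $\zeta_k$ affects at most two directions. It comes from treated units that lie beyond the range of the controls, and it cannot be dropped. Indeed, $\kappa_1^*\le(M/n)^2$ when $d=1$, so part (d) shows that (b) would fail for any exponent $\eta>1$.

### 4.1 Mahalanobis Case

**Corollary 4.3 (Mahalanobis matching).** Under Assumption 1 with $A=\Sigma^{-1}$, all $\kappa_k$ equal a common $\kappa$, and

$$
B_{n,M}=(1-\kappa)B_\infty+\kappa B_0. \tag{8}
$$

Suppose also that $d\ge3$, $n\ge2M$ and $|m|\le b$. Then, with constants depending only on $b$,

$$
\kappa\asymp(M/n)^{2/d},\qquad \frac{\kappa}{\kappa^*}=1+O\big(\min(d,L)^{-1/2}\big),\qquad \kappa^*e^{\kappa^*(1-\kappa^*)}=(M/n)^{2/d}. \tag{9}
$$

If $L\to\infty$ and $d/L\to\infty$, then $1-\kappa\sim\sqrt{4L/(3d)}$.

The proof is in Appendix A.3. The form of (8) reflects Rubin's equal percent bias reduction, and (5) and (9) supply the percentage. For example, the second formula in (3) becomes, exactly,

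$$
(1-\kappa)\,\beta_{\theta,1}(1-r_{\theta\mid x})\tilde\delta_\theta+\kappa\,(\Delta_\theta\delta_\theta+\Delta_x\delta_X).
$$

### 4.2 General Selection Case

The closed form does not require a Gaussian treated group.

**Theorem 4.4 (General selection).** Let $n\ge 2M$ and let $(W,G)$ be Gaussian among controls, with $\Sigma$ nonsingular. Among the treated, assume only that $G$ is integrable and that $W$ has a density $\omega$ relative to its control distribution, with $\chi^2=E_0(\omega-1)^2<\infty$. Then, for an absolute constant $C$,

$$
|B_{n,M}-B^*|\le C\sigma_G\,\chi/\sqrt\nu .
$$

The proof is in Appendix A.3. The odds of treatment may now depend nonlinearly on $\theta$, $X$ and the realized outcomes.

### 4.3 Takeaways

1. Imperfect matching leaves part of the imbalance in every direction. It therefore also keeps part of the second difference.
2. To leading order, the pool provides a budget of $\log(n/M)$, which (6) divides among the directions. Directions that carry only noise still use up the budget.
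3. The metric has no role under perfect matching. In a finite pool it determines how the budget is divided.

## 5 Many Time Periods and Non-Gaussian Confounders

For $\alpha\ge0$, let $\lambda_\alpha\ge0$ solve $\log(1+\lambda)-\lambda/(1+\lambda)^2=2\alpha$.

### 5.1 No Covariate Case

Take model (1) with $q=1$, $p=0$ and $\beta_{\theta,T}\ne0$. Following Ham and Miratrix, define the reliability and slope ratio

$$
r=\frac{\sigma_\theta^2\sum_{t<T}\beta_{\theta,t}^2}{\sigma_\theta^2\sum_{t<T}\beta_{\theta,t}^2+\sigma_E^2},\qquad s=\frac{T^{-1}\sum_{t<T}\beta_{\theta,t}}{\beta_{\theta,T}},
$$

where $\sigma_\theta^2=\mathrm{Var}(\theta\mid Z)$. They show that $B_0=\beta_{\theta,T}\delta_\theta(1-s)$ and $B_\infty=\beta_{\theta,T}\delta_\theta(1-r)$.

**Theorem 5.1 (Bias with many periods).** Under Euclidean or Mahalanobis matching on $\mathbf Y$,

$$
B_{n,M}=\beta_{\theta,T}\delta_\theta\,f,\qquad f=(1-\kappa_1)(1-r)+\kappa_1(1-s). \tag{10}
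$$

Now let the pre-treatment slopes share a nonzero value, so that $1-r=1/(1+\gamma T)$ with $\gamma=\beta_{\theta,0}^2\sigma_\theta^2/\sigma_E^2$. Fix $\gamma$, $s\ne1$ and $\delta_\theta/\sigma_\theta$, and let $L\to\infty$.

(a) *Euclidean matching.* If $T/L\to0$, then $f/(1-r)\to1$. If $L/T\to\alpha\in(0,\infty)$, then $f/(1-r)\to1+(1-s)/\lambda_\alpha$. If $T/L\to\infty$ and $T\le(n/M)^{2-\varepsilon}$ for a fixed $\varepsilon>0$, then

$$
f\sim\frac{\sqrt3\,(1-s)}{\gamma\sqrt{T(4L-\log T)}}.
$$

(b) *Mahalanobis matching.* If $T/L\to\infty$, then $f\to1-s$. If $s<1$, then

$$
\inf_T f\sim\frac{\log L}{2\gamma L}.
$$

This is attained asymptotically at $T=\lfloor2L/\log L\rfloor$, and only along sequences with $T\sim2L/\log L$.

(c) *Matching on $\bar Y$ alone.* Equation (10) still holds, and $f=1-r+O((M/n)^\eta)$ uniformly in $T$, for every $\eta<1$.

The proof is in Appendix B.1. Within the range of (a), the perfect matching formula is correct to first order exactly when $T=o(\log(n/M))$. Part (b) gives a best history length for Mahalanobis matching. Far beyond that length, matching changes the bias by a vanishing amount, even though reliability tends to one.

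### 5.2 General Confounder Case

The same scale $\log(n/M)$ governs the bias when the confounders are non-Gaussian in both groups.

**Theorem 5.2 (Arbitrary confounder distributions).** In (1), let $\xi$ have any fixed distribution $P_z$ in group $z$, with finite second moments and nonsingular control covariance $\Omega$. Suppose the slopes are uniformly bounded and the smallest eigenvalue of $T^{-1}\sum_{t<T}\beta_{\theta,t}\beta_{\theta,t}^\top$ is bounded away from zero. Match on $(X,\mathbf Y)$ with $A=\Sigma^{-1}$. If $L\to\infty$ and $L/T\to\alpha\in[0,\infty)$, then

$$
B_{n,M}=\Delta^\top E_1[\xi-h_\alpha(\xi)]+o(1),
$$

where

$$
h_\alpha(\xi)=\frac{\int\xi'\,e^{-\lambda_\alpha(\xi-\xi')^\top\Omega^{-1}(\xi-\xi')/2}\,P_0(d\xi')}{\int e^{-\lambda_\alpha(\xi-\xi')^\top\Omega^{-1}(\xi-\xi')/2}\,P_0(d\xi')}.
$$

In particular, $B_{n,M}-B_0\to0$ when $\alpha=0$.

The proof is in Appendix B.2. Matching on the observed history has the limiting bias of kernel matching on the confounders, with bandwidth $\lambda_\alpha^{-1/2}$. No smoothness or overlap condition is needed.

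## 6 Deciding When and How to Match

**Lemma 6.1 (Necessary and sufficient condition to match).** Suppose (10) holds and $\delta_\theta\ne0$. Then $|B_{n,M}|\le|B_0|$ if and only if

$$
r\ge s\quad\text{when } s\le1,\qquad\qquad r\ge1-\frac{1+\kappa_1}{1-\kappa_1}(s-1)\quad\text{when } s>1.
$$

The proof is in Appendix B.3. Setting $\kappa_1=0$ gives the condition $r\ge1-|1-s|$ of Ham and Miratrix. When $s>1$, the biases $B_0$ and $B_\infty$ have opposite signs, so imperfect matching can help where perfect matching would hurt.

**Guideline 1 (Reduce the dimension first).** Match on the linear propensity score $\delta_W^\top\Sigma^{-1}W$ (Rosenbaum and Rubin, 1983) or the prognostic score $\Sigma_{GW}\Sigma^{-1}W$ (Hansen, 2008).

This advice is familiar, and our results quantify its value. By (2), either score, if nonconstant, leaves $B_\infty$ unchanged. When the score is known, Theorem 4.2(b) with $d=1$ gives $|B_{n,M}-B_\infty|\le C(M/n)^\eta|B_0-B_\infty|$, whatever the dimension of $W$.

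**Guideline 2 (Count the loss of covariate balance).** Suppose Mahalanobis matching is used and $B_0\ge B_\infty^X\ge B_\infty^{X,Y}\ge0$, or all these inequalities are reversed. Add the pre-treatment outcomes when

$$
(1-\kappa^{X,Y})\,|B_0-B_\infty^{X,Y}|>(1-\kappa^X)\,|B_0-B_\infty^X|. \tag{11}
$$

Here $\kappa^X$ and $\kappa^{X,Y}$ are the residual fractions of the two designs. By (8), this is exactly when adding the outcomes lowers the absolute bias.

## 7 Application - Principal Turnover Revisited

Consider a hypothetical Mahalanobis design of the Missouri size, with $n=2{,}400$ and $M=1$. We use the estimates from Section 2, assume the ordering in Guideline 2, and replace $\kappa$ by $\kappa^*$.

| Matching variables | $d$ | $\kappa^*$ | Bias removed, perfect matches | Bias removed, finite pool |
|---|---|---|---|---|
| Covariates | 7 | 0.10 | 0.0120 | 0.0108 |
| Covariates and outcomes | 13 | 0.25 | 0.0147 | 0.0110 |

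The gain from adding outcomes falls from 0.0027 to about 0.0002. Reaching $\kappa^*=0.05$ in thirteen dimensions would require about $2\times10^8$ controls.

These figures are only an illustration. They are leading order values with $\nu$ near 6 or 7, and a real analysis should evaluate (5). They also do not describe the published estimate, which used a propensity score, in line with Guideline 1.

## 8 Concluding Remarks

We have derived the bias of matching prior to DiD without assuming perfect matches. The perfect matching formulas are the large pool limit of an exact expression. With long histories they can misstate the order of the bias, and the choice of metric can decide whether matching helps at all.

Several questions remain. We treat matching with replacement and a fixed metric, so matching without replacement and metrics estimated from the same sample are not covered. The nonasymptotic results need Gaussian controls, and Theorem 5.2 needs Gaussian errors. We have not computed the constant in Theorem 4.2, and we do not claim that its rate $\nu^{-1/2}$ is optimal.

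## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Bartanen, B., Grissom, J. A. and Rogers, L. K. (2019). The impacts of principal turnover. *Educational Evaluation and Policy Analysis* 41.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261.

Chabé-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. *Journal of Econometrics* 185.

Daw, J. R. and Hatfield, L. A. (2018). Matching and regression to the mean in difference-in-differences analysis. *Health Services Research* 53.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory* 48.

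Ding, P. and Li, F. (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. *Political Analysis* 27.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Ge, M. and Ham, D. W. (2026). Bias-variance tradeoff of matching prior to difference-in-differences. arXiv:2510.20191.

Ham, D. W. and Miratrix, L. (2024). Benefits and costs of matching prior to a difference in differences analysis when parallel trends does not hold. *Annals of Applied Statistics* 18. arXiv:2205.08644, whose numbering we use.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Annals of Mathematical Statistics* 22.

Judge, G. G. and Bock, M. E. (1978). *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland.

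Kontoyiannis, I. and Zamir, R. (2006). Mismatched codebooks and the role of entropy coding in lossy data compression. *IEEE Transactions on Information Theory* 52.

Liu, Y. and Vazquez-Bare, G. (2026). Post-matching two-way fixed effects estimation. arXiv:2602.13453.

Park, Y. and Sasaki, Y. (2026). Choosing a headline estimand from matching, DID, and hybrid designs: a minimax-regret approach. arXiv:2606.20435.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae* 4.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Rubin, D. B. (1976). Multivariate matching methods that are equal percent bias reducing, I: some examples. *Biometrics* 32.

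Rubin, D. B. (1980). Bias reduction using Mahalanobis-metric matching. *Biometrics* 36.

Rubin, D. B. and Thomas, N. (1992). Affinely invariant matching methods with ellipsoidal distributions. *Annals of Statistics* 20.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

## Appendix A Proofs of the Main Theorems

We use five known facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). The set $\{(u,y):D_v(u)\le y\}$ is convex, so $F_v$ is log-concave. It is also continuous, and strictly increasing on $[0,\infty)$.

**(F2)** Let $\phi$ be a log-concave density on $\mathbb R$ with mean $\bar y$, standard deviation $\sigma$ and a mode $y^*$. Then $|\bar y-y^*|\le\sqrt3\sigma$ (Johnson and Rogers, 1951) and $12^{-1/2}\le\sigma\phi(y^*)\le1$ (Bobkov and Ledoux, 2019, Appendix B).

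**(F3)** Let $S_j$ be independent and centered, with subexponential norms at most a constant. For weights $|w_j|\le1$,
$$P\Big(\big|\textstyle\sum_j w_jS_j\big|\ge y\Big)\le2\exp\Big\{-c\min\big(y^2/\textstyle\sum_j w_j^2,\ y\big)\Big\},$$
where $c$ depends only on that constant (Vershynin, 2018, Theorem 2.8.2).

**(F4)** $\Lambda$ is distributed as $\sum_{j=M+1}^n S_j/j$ with $S_j$ i.i.d. standard exponential (Rényi, 1953). In particular, $|E\Lambda-L|\le1$.

**(F5)** If $S\sim N(v,1)$, $\mathcal E$ is an independent standard exponential, and $h$ is bounded, then $E[S\,h(S^2)]=v\,E[h(S^2+2\mathcal E)]$ (Judge and Bock, 1978). For $h(y)=e^{-uy}$ both sides equal $v(1+2u)^{-1}Ee^{-uS^2}$, and uniqueness of Laplace transforms gives the general case.

### A.1 Proof of Theorem 4.1

Use the coordinates $O^\top\Sigma^{-1/2}(W-E_0W)$. The controls become $U^{(1)},\dots,U^{(n)}\sim N(0,I_d)$, a treated unit becomes $V\sim N(m,I_d)$, and controls are ranked by $D_V$.

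A control's gain is $E_0G+g^\top U^{(j)}$ plus a centered residual independent of all matching variables. If $\bar U$ is the average of the matched controls, then

$$
B_{n,M}=B_0-g^\top E\bar U. \tag{A1}
$$

Condition on $V=v$, and let $D_v^*$ be the $(M+1)$th smallest distance. Then $F_v(D_v^*)$ is a uniform order statistic with law $\mathrm{Beta}(M+1,n-M)$. Given $D_v^*=y$, a randomly chosen match has the law of $U$ conditioned on $D_v(U)\le y$.

Apply (F5) to $v_k-U_k$, holding the other coordinates fixed. This gives

$$
E\big[(v_k-U_k)\mathbf 1\{D_v(U)\le y\}\big]=v_k\,EF_v(y-a_k\mathcal E_1).
$$

Therefore

$$
E[\bar U_k\mid V=v]=v_k\{1-K_k(v)\},\qquad K_k(v)=E\left[\frac{F_v(D_v^*-a_k\mathcal E_1)}{F_v(D_v^*)}\right]. \tag{A2}
$$

The function $K_k$ takes values in $(0,1)$ and depends only on $(v_1^2,\dots,v_d^2)$. A second use of (F5) gives $E[V_kK_k(V)]=m_kEK_k(\tilde V)=m_k\kappa_k$. Substituting into (A1) and using $B_0-g^\top m=B_\infty$ proves (5).

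By (F1), $F_v(y-u)/F_v(y)$ is nondecreasing in $y$ for each $u>0$. The Beta law is stochastically decreasing in $n$ and increasing in $M$, which proves the monotonicity claims. If $n/M\to\infty$, then $D^*\to0$ in probability. The ratio in (5) is bounded by one and vanishes when $D^*\le a_k\mathcal E_1$, so $\kappa_k\to0$. ∎

### A.2 Proof of Theorem 4.2

Constants $c,C>0$ depend only on $(b,\eta)$ and may change between lines. Fix $k$ and write $a=a_k$. Put

$$
x_j=\frac{\mu a_j}{1+\mu a_j},\qquad \nu(\mu)=\sum_jx_j^2,\qquad \Gamma(\mu)=|R(\mu)-L|.
$$

Without an argument, $\nu$ means $\nu(\lambda)$.

**Step 1: deterministic bounds.** Differentiation gives

$$
\frac{dR}{d\log\mu}=\sum_jx_j^2\big(\tfrac32-x_j\big)\ge\frac{\nu(\mu)}2,\qquad 0\le\frac{d\nu(\mu)}{d\log\mu}\le2\nu(\mu). \tag{A3}
$$

Thus $R$ increases strictly from $0$ to $\infty$, and $\lambda$ is well defined. Also $\nu(\lambda e^u)\ge\nu e^{-2|u|}$. Integrating (A3) yields

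$$
|\nu(\mu)-\nu|\le4\Gamma(\mu),\qquad \Gamma(\lambda e^u)\ge\frac\nu4(1-e^{-2|u|})\ge\frac\nu5\min(|u|,1). \tag{A4}
$$

The $j$th summand of $R$ is $\frac12\{-\log(1-x_j)-x_j+x_j^2\}$. If $x_j\le1/2$, it lies in $[0,x_j^2]$. Otherwise it differs from $\frac12\log(\mu a_j)$ by at most $\frac12\log2\le2x_j^2$. Hence

$$
|R(\mu)-R_+(\mu)|\le2\nu(\mu),\qquad R_+(\mu)=\tfrac12\sum_{j=1}^d\max\{0,\log(\mu a_j)\}. \tag{A5}
$$

Finally, $\nu>1/4$. Otherwise every $x_j\le1/2$ at $\mu=\lambda$, and then $\log2\le L\le\nu\le1/4$, a contradiction.

**Step 2: relating the height and slope of $\log F_v$.** The function $H=-\log F_v$ is a convex decreasing bijection of $(0,\infty)$. Let $y_\mu$ minimize $H(y)+\mu y$. Chords of $H$ to the left of $y_\mu$ have absolute slope at least $\mu$, and chords to the right have absolute slope at most $\mu$. Define

$$
Q_\mu=\tfrac12\sum_jx_j^2(v_j^2-1),\qquad \sigma_\mu^2=1+\sum_jx_j^2\big\{\tfrac12+v_j^2(1-x_j)\big\}.
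$$

We claim that

$$
|H(y_\mu)-R(\mu)-Q_\mu|\le3\sigma_\mu. \tag{A6}
$$

Let $\psi=-\log Ee^{-\mu D_v(U)}=\frac12\sum_j\{\log(1+\mu a_j)+x_jv_j^2\}$. Tilt the law of $U$ by $e^{\psi-\mu D_v(U)}$. The coordinates become independent $N(x_jv_j,1-x_j)$ variables. Under this law, $\mu D_v(U)$ plus an independent standard exponential has density

$$
\phi(y)=e^{\psi-y}F_v(y/\mu).
$$

This density is log-concave, and $\mu y_\mu$ is a mode. Gaussian moment formulas give variance $\sigma_\mu^2$ and mean

$$
\bar y=1+\tfrac12\sum_j\{x_j+x_j(1-x_j)v_j^2\}=1+\psi-R(\mu)-Q_\mu .
$$

It follows that

$$
H(y_\mu)-R(\mu)-Q_\mu=(\bar y-\mu y_\mu)-1-\log\phi(\mu y_\mu).
$$

Now (F2) and $\sigma_\mu\ge1$ give (A6).

**Step 3: coupling $\kappa_k$ with $\kappa_k^*$.** From now on take $v=\tilde V$, so that $H(D^*)=\Lambda$. Let $\mathcal E_3$ be another independent standard exponential, and define

$$
D'=H^{-1}(\Lambda+\mathcal E_3),\qquad \ell=\frac{\mathcal E_3}{D^*-D'},\qquad \varrho=\frac{\mathcal E_3}{a\mathcal E_1},\qquad \Xi=\mathcal E_1+\mathcal E_3 .
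$$

Given $(\tilde V,\Lambda)$, the distribution function of $D'$ is $F_{\tilde V}(y)/F_{\tilde V}(D^*)$ for $y\le D^*$. Therefore

$$
K_k(\tilde V)=P(D'\le D^*-a\mathcal E_1\mid\tilde V)=P(\ell\le\varrho\mid\tilde V).
$$

The variable $\varrho$ is independent of $(\tilde V,\Lambda,\Xi)$, and $P(\varrho\ge\mu)=1/(1+a\mu)$. In particular, $\kappa_k^*=P(\lambda\le\varrho)$. The law of $\varrho$ is

$$
\pi(d\mu)=w(\mu)\frac{d\mu}\mu,\qquad w(\mu)=\frac{a\mu}{(1+a\mu)^2}.
$$

Note that $w(\lambda)=\kappa_k^*(1-\kappa_k^*)$ and $w(\lambda e^u)\le e^{|u|}w(\lambda)$. Define the events

$$
\mathcal A_\mu=\begin{cases}\{\Lambda\le R(\mu)+Q_\mu+3\sigma_\mu\},&\mu<\lambda,\\ \{\Lambda+\Xi\ge R(\mu)+Q_\mu-3\sigma_\mu\},&\mu\ge\lambda.\end{cases}
$$

The variable $\ell$ is the absolute slope of the chord of $H$ over $[D',D^*]$. If $\ell<\mu<\lambda$, then $D^*>y_\mu$, so $\Lambda<H(y_\mu)$. If $\lambda\le\mu<\ell$, then $D'<y_\mu$, so $\Lambda+\mathcal E_3>H(y_\mu)$. In either case $\mathcal A_\mu$ occurs, by (A6).

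Since $P(\ell=\varrho)=0$, integrating over $\varrho$ gives

$$
-\int_\lambda^\infty P(\mathcal A_\mu\mid\tilde V)\,\pi(d\mu)\le K_k(\tilde V)-\kappa_k^*\le\int_0^\lambda P(\mathcal A_\mu\mid\tilde V)\,\pi(d\mu). \tag{A7}
$$

**Step 4: concentration, and part (a).** We have $\sigma_\mu^2\le1+\frac32\nu(\mu)+2Q_\mu$, so $\sigma_\mu\le\{1+\frac32\nu(\mu)\}^{1/2}+|Q_\mu|$. Thus, on $\mathcal A_\mu$,

$$
\Gamma(\mu)\le|\Lambda-L|+\Xi+4|Q_\mu|+3\{1+\tfrac32\nu(\mu)\}^{1/2}.
$$

The variables $\tilde V_j^2$ are independent, with subexponential norms bounded in terms of $b$. Moreover, $0\le EQ_\mu\le b^2/2+1$ and $\sum_jx_j^4\le\nu(\mu)$.

Suppose $\Gamma(\mu)$ exceeds a large constant times $\{1+\nu(\mu)\}^{1/2}$. Then $\mathcal A_\mu$ forces one of $\Lambda$, $\Xi$, $Q_\mu$ to deviate from its mean by at least $c\Gamma(\mu)$. By (F3) and (F4),

$$
P(\mathcal A_\mu)\le C\exp\left\{-\frac{c\,\Gamma(\mu)^2}{1+\nu(\mu)+\Gamma(\mu)}\right\}.
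$$

For smaller $\Gamma(\mu)$ this holds after enlarging $C$. Using (A4) and $\nu>1/4$, we obtain

$$
P(\mathcal A_\mu)\le C\exp\{-c\,\Gamma(\mu)^2/(\nu+\Gamma(\mu))\}. \tag{A8}
$$

Write $\mu=\lambda e^u$. By (A4) again, there is $c_1>0$ such that

$$
P(\mathcal A_\mu)\le\begin{cases}Ce^{-c_1\nu u^2},&|u|\le1,\\ Ce^{-c_1\Gamma(\mu)}\le Ce^{-c_1\nu/5},&|u|>1.\end{cases} \tag{A9}
$$

The $L^2$ norm of $P(\mathcal A_\mu\mid\tilde V)$ is at most $P(\mathcal A_\mu)^{1/2}$. Also $w\le1/4$, and $\pi$ is a probability measure. Minkowski's inequality applied to (A7) therefore gives

$$
\|K_k(\tilde V)-\kappa_k^*\|_{L^2}\le\int_0^\infty P(\mathcal A_\mu)^{1/2}\,\pi(d\mu)\le C/\sqrt\nu. \tag{A10}
$$

This constant depends only on $b$. Diagonalizing (7) gives $B^*=B_\infty+\sum_k\kappa_k^*g_km_k$. Part (a) follows from (5), (A10) and $\sum_k|g_km_k|\le\sigma_G|m|$.

**Step 5: small values of $\mu$.** Let $\nu_0=\max(6,8/c_1)$. If $\nu\le\nu_0$, set $\mu_1=\lambda$. Otherwise let $\mu_1<\lambda$ solve $\nu(\mu_1)=\nu_0$. We show that

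$$
\int_0^{\mu_1}P(\mathcal A_\mu)\,\pi(d\mu)\le C\{w(\lambda)e^{-\nu/12}+\zeta_k\}. \tag{A11}
$$

Let $\mu<\mu_1$, so that $\nu(\mu)\le\nu_0$. Markov's inequality gives

$$
P(\mathcal A_\mu)\le e^{-\eta\Gamma(\mu)}\,Ee^{\eta(L-\Lambda)}\,Ee^{\eta(Q_\mu+3\sigma_\mu)}.
$$

The first expectation is at most $2$, because $Ee^{L-\Lambda}=\frac nM\frac{M+1}{n+1}\le2$.

For the second, put $S=\frac12\sum_jx_j^2\tilde V_j^2$ and $\eta'=(1+\eta)/2$. Since $Q_\mu\le S$ and $\sigma_\mu^2\le1+\nu_0/2+2S$, we have $\eta(Q_\mu+3\sigma_\mu)\le\eta'S+C$. The noncentral chi-square moment generating function gives

$$
\log Ee^{\eta'S}\le\frac{\nu_0+b^2+2}{2(1-\eta')}.
$$

So $P(\mathcal A_\mu)\le Ce^{-\eta\Gamma(\mu)}$. By (A5), the integral in (A11) is at most $C\int_0^{\mu_1}\Phi(\mu)\,d\mu/\mu$, where

$$
\Phi(\mu)=e^{\eta\{R_+(\mu)-L\}}\min\{a\mu,\,1/(a\mu)\}.
$$

As a function of $\log\mu$, $\log\Phi$ is continuous and piecewise linear. With $1/0=\infty$, its slope is

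- at least $1$ for $\mu<1/a$;
- at most $\eta-1<0$ for $1/a<\mu<1/a_3$;
- at least $3\eta/2-1>0$ for $\mu>\max(1/a,1/a_3)$.

The middle range is empty unless $a>a_3$. In that case $k\le2$ and $R_+(1/a)=\frac12\log(a_1/a)$, so $\Phi(1/a)=\zeta_k$. Integrating over the three ranges gives

$$
\int_0^{\mu_1}\Phi(\mu)\frac{d\mu}\mu\le C\{\Phi(\mu_1)+\zeta_k\}.
$$

Let $u_1=\log(\lambda/\mu_1)$. By (A5) and $\min\{a\mu,1/(a\mu)\}\le4w(\mu)$,

$$
\Phi(\mu_1)\le Cw(\lambda)\,e^{u_1-\eta\Gamma(\mu_1)}.
$$

If $\nu\le\nu_0$, the exponent is zero and (A11) follows. If $\nu>\nu_0$, then (A3) gives $\Gamma(\mu_1)\ge\nu_0u_1/2\ge3u_1$, and (A4) gives $\Gamma(\mu_1)\ge(\nu-\nu_0)/4$. Since $\eta>2/3$, we get $\eta\Gamma(\mu_1)\ge u_1+(\nu-\nu_0)/12$. This proves (A11).

**Step 6: parts (b) and (c).** Suppose $\nu>\nu_0$, and let $\mu=\lambda e^u\ge\mu_1$ with $|u|>1$. Then $\Gamma(\mu)\ge\nu_0|u|/2$ by (A3) and $\Gamma(\mu)\ge\nu/5$ by (A4). Averaging these bounds gives $c_1\Gamma(\mu)\ge2|u|+c_1\nu/10$. By (A9),

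$$
\int_{\mu_1}^\infty P(\mathcal A_\mu)\,\pi(d\mu)\le Cw(\lambda)\left\{\int_{-1}^1e^{-c_1\nu u^2}du+e^{-c_1\nu/10}\int_{\mathbb R}e^{-|u|}du\right\}\le\frac{Cw(\lambda)}{\sqrt\nu}.
$$

Taking expectations in (A7) and adding (A11) proves (c). It also proves the upper bound in (b) when $\nu>\nu_0$. When $\nu\le\nu_0$, that upper bound follows from (A7) and (A11) alone.

For the lower bound in (b), let $u>0$. By (A3), $\Gamma(\lambda e^u)\ge\nu u/2$. Hence (A8) and $\nu>1/4$ give a constant $u_0$ such that $P(\mathcal A_{\lambda e^u})\le1/2$ for all $u\ge u_0$. By Step 3, $\ell\le\varrho$ whenever $\varrho\ge\lambda$ and $\mathcal A_\varrho$ fails. Therefore

$$
\kappa_k\ge\tfrac12P(\varrho\ge\lambda e^{u_0})\ge\tfrac12e^{-u_0}\kappa_k^*.
$$

**Step 7: part (d).** Given $V=v$, a randomly chosen match has density at most $n/M=e^L$ relative to $N(0,I_d)$. Jensen's inequality gives $uE[\bar U_k\mid V=v]\le L+u^2/2$ for every real $u$. Thus $|E[\bar U_k\mid V=v]|\le\sqrt{2L}$, and (A2) gives $K_k(v)\ge(1-\sqrt{2L}/|v_k|)_+$.

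Now $\tilde V_k^2\ge2\mathcal E_2$. The memoryless property and the inequality $1-\sqrt{1-y}\ge y/2$ give

$$
\kappa_k\ge e^{-L}E\left[1-\sqrt{\frac L{L+\mathcal E_2}}\right]\ge\frac{e^{-L}}2E\left[\frac{\mathcal E_2}{L+\mathcal E_2}\right]\ge\frac{e^{-L}}{2(L+2)}.
$$

The last step is Jensen's inequality under the density $ye^{-y}$, which has mean $2$. ∎

### A.3 Proofs of Corollary 4.3 and Theorem 4.4

*Corollary 4.3.* All $a_j$ equal one, so $F_v$ depends only on $|v|$. Since $|\tilde V|^2=|V|^2+2\mathcal E_2$ for every $k$, the $\kappa_k$ coincide. This gives (8).

Equation (6) rearranges to the last equation in (9). That equation shows that $\kappa^*$ is within a factor $e^{1/4}$ of $(M/n)^{2/d}$. For $d\ge3$, every $\zeta_k$ is zero.

Put $x=1-\kappa^*$, so that $\nu=dx^2$. If $x>1/2$, then $\nu\ge d/4$. Otherwise $\nu\ge L$, by Step 1. So $\nu\ge\min(d/4,L)$, and Theorem 4.2(b) and (c) give (9).

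If $L/d\to0$, then $x\to0$ and $L=\frac34dx^2(1+o(1))$. If also $L\to\infty$, part (c) gives $1-\kappa\sim x$. ∎

*Theorem 4.4.* Equations (A1) and (A2) use only the normality of the controls. They give

$$
B_{n,M}-B^*=E_1h(V),\qquad h(v)=\sum_kg_kv_k\{K_k(v)-\kappa_k^*\}.
$$

The $k$th summand is odd in $v_k$ and even in the other coordinates. Under $U\sim N(0,I_d)$, the summands are therefore centered and orthogonal. By Cauchy–Schwarz,

$$
|E_1h|^2=|E_0[(\omega-1)h]|^2\le\chi^2\sum_kg_k^2\,E\big[U_k^2\{K_k(U)-\kappa_k^*\}^2\big].
$$

Weighting a chi-square law with one degree of freedom by its argument gives a chi-square law with three, which is the law of $U_k^2+2\mathcal E_2$. The last expectation thus equals $\|K_k(\tilde V)-\kappa_k^*\|_{L^2}^2$ computed with $m=0$. Apply (A10) with $b=0$, and use $|g|\le\sigma_G$. ∎

## Appendix B Proofs for Many Time Periods and the Guidelines

### B.1 Proof of Theorem 5.1

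Let $\beta$ be the vector of pre-treatment slopes. Then $\Sigma=\sigma_\theta^2\beta\beta^\top+\sigma_E^2I$, and $\delta_W=\delta_\theta\beta$ lies along its leading eigenvector. For either metric we may take $m=(m_1,0,\dots,0)$, with $m_1^2=r\delta_\theta^2/\sigma_\theta^2$. Thus $g_1m_1=B_0-B_\infty$, and (5) gives (10). Theorem 4.2 applies with $b=|\delta_\theta|/\sigma_\theta$.

**(a)** Take $A=I/\sigma_E^2$. Then $a_1=1+\gamma T=1/(1-r)$, the other $T-1$ eigenvalues equal one, and $\zeta_1=e^{-\eta L}$.

If $T/L\to0$, then $R(\mu)=O(T)=o(L)$ for each fixed $\mu$, so $\lambda\to\infty$. Theorem 4.2(b) gives $\kappa_1=o(1-r)$, and hence $f/(1-r)\to1$.

If $L/T\to\alpha\in(0,\infty)$, dividing (6) by $T$ shows that $\lambda\to\lambda_\alpha$, and so $\nu\to\infty$. Theorem 4.2(c) gives $\kappa_1\sim(1-r)/\lambda_\alpha$, which proves the second claim.

In the third regime, put $\mu_0=\{(4L-\log T)/(3T)\}^{1/2}$. Since $\log T\le2L$, we have $\mu_0\asymp\sqrt{L/T}\to0$. For fixed $y>0$,

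$$
R(y\mu_0)=\tfrac34Ty^2\mu_0^2(1+o(1))+\tfrac14\log T+O(\log L)=L+(y^2-1)\big(L-\tfrac14\log T\big)+o(L).
$$

Monotonicity of $R$ gives $\lambda\sim\mu_0$. Hence $\nu\to\infty$ and $\kappa_1^*\sim1/(\gamma T\mu_0)\asymp(TL)^{-1/2}$. Choose $\eta>1-\varepsilon/2$. Then $\zeta_1$ and $1-r$ are both $o(\kappa_1^*)$. Theorem 4.2(c) and (10) give $f\sim(1-s)/(\gamma T\mu_0)$, as claimed.

**(b)** The first claim follows from Corollary 4.3. Let $s<1$ and $T_0=2L/\log L$. At $T=\lfloor T_0\rfloor$, (9) gives $\kappa_1\le C/L$, so $f\sim1/(\gamma T_0)$.

Fix $u\in(0,1)$. Uniformly over $T\ge(1+u)T_0$, (9) gives $f\ge c(1-s)L^{-1/(1+u)}$, which has larger order than $1/T_0$. For every $T$, (10) gives $f\ge\min\{1/(1+\gamma T),\,1-s\}$. So $\gamma T_0f\ge1/(1+u)-o(1)$ when $T\le(1+u)T_0$, and $\gamma T_0f\ge1/(1-u)-o(1)$ when $T\le(1-u)T_0$. Since $u$ is arbitrary, the remaining claims follow.

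**(c)** With equal slopes, $E_0(G\mid\mathbf Y)$ depends only on $\bar Y$. Matching on $\bar Y$ therefore leaves $B_\infty$ unchanged, and (10) holds with $d=1$. In this case $L=R(\lambda)\le-\frac12\log\kappa_1^*$, so $\kappa_1^*\le(M/n)^2$. Theorem 4.2(b) gives $\kappa_1\le C(M/n)^\eta$. ∎

### B.2 Proof of Theorem 5.2

**Reduction.** Subtract the intercepts and the $X$ terms from $\mathbf Y$, and regress the result on the $T\times q$ matrix of latent slopes. The fitted coefficients together with $X$ form a vector $S=\xi+e$, where $e$ is centered Gaussian with covariance $O(1/T)$. The standardized residual coordinates form $N\sim N(0,I_{T-q})$. In each group, $\xi$, $e$ and $N$ are independent.

The map $W\mapsto(S,N)$ is affine and invertible. Half the squared Mahalanobis distance from a treated unit $(S,N)$ to a control $(S',N')$ is therefore

$$
D_S+\tfrac12|N-N'|^2,\qquad D_S=\tfrac12(S-S')^\top\mathrm{Var}(S\mid Z=0)^{-1}(S-S').
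$$

Up to a constant, $G=\Delta^\top\xi+\epsilon_T-\bar\epsilon$. Here $\bar\epsilon$ is a linear function of $e$ with bounded coefficients plus a linear function of $N$. Let $J$ be a randomly chosen match. Reversing the sign of every unit's $N$ preserves all distances, so $EN_J=0$. It therefore suffices to prove

$$
E(\xi_J,e_J)\to\big(E_1h_\alpha(\xi),\,0\big). \tag{B1}
$$

**Conditional law of the match.** Use $F,H,R,\lambda,\nu$ for the noise block alone, with $d=T-q$, all $a_j=1$ and $v=N$. Then $\lambda\to\lambda_\alpha$ and $\nu\ge\min(d/4,L)\to\infty$.

Condition on the treated unit and on the $(M+1)$th smallest total distance $D^*$. Relative to the control law, $(\xi_J,e_J)$ has density proportional to $\varphi(D_S)$, where

$$
\varphi(y)=F(D^*-y)/F(D^*).
$$

Define $e^{-\Lambda}$ as the average of $F(D^*-D_S)$ over a fresh control. It is the distribution function of the total distance evaluated at $D^*$, so it has the $\mathrm{Beta}(M+1,n-M)$ law. By (F4), $\Lambda=L+O_P(1)$.

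**Limit of $\varphi$.** Fix $u\in(0,1]$ and put $\mu_\pm=\lambda e^{\pm u}$. By (A6) and Chebyshev's inequality, $H(y_{\mu_\pm})=R(\mu_\pm)+O_P(\sqrt\nu)$. So (A4) gives $H(y_{\mu_\pm})-\Lambda\to\pm\infty$ in probability.

Let $z$ be a median of $D_S$ for a fresh control, given the treated unit. Then $z=O_P(1)$ and

$$
\tfrac12F(D^*-z)\le e^{-\Lambda}\le F(D^*).
$$

By continuity, some $y'\in[D^*-z,D^*]$ satisfies $|H(y')-\Lambda|\le\log2$.

On $I=[y_{\mu_+},y_{\mu_-}]$, chords of $H$ have absolute slopes in $[\mu_-,\mu_+]$, and $\mu_+$ is bounded. Hence $y'\in I$ with probability tending to one, and its distance from each endpoint diverges in probability. The same holds for $D^*$, since $z=O_P(1)$.

Thus, on any fixed bounded range of $y\ge0$, we have $e^{-\mu_+y}\le\varphi(y)\le e^{-\mu_-y}$ with probability tending to one. Since $u$ is arbitrary, $\varphi(y)\to e^{-\lambda_\alpha y}$ locally uniformly in probability.

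**Passing to expectations.** We have $0\le\varphi\le1$, $e\to0$ in $L^2$, and $\mathrm{Var}(S\mid Z=0)\to\Omega$. Dominated convergence, along almost surely convergent subsequences, shows that the conditional mean of $(\xi_J,e_J)$ converges in probability to $(h_\alpha(\xi),0)$.

It remains to bound these conditional means in $L^2$. Because $\varphi$ is nonincreasing, weighting by $\varphi(D_S)$ cannot raise the mean of $D_S$. Hence $E|S_J|^2=O(1)$. Also, $e_J$ has density at most $e^L$ relative to the law of $e$. For small $c>0$, Jensen's inequality gives

$$
cT\,E|e_J|^2\le L+\log Ee^{cT|e|^2}=L+O(1).
$$

So $E|e_J|^2=O(1)$, and therefore $E|\xi_J|^2=O(1)$. Uniform integrability now gives (B1). When $\alpha=0$, we have $h_\alpha\equiv E_0\xi$, and $\Delta^\top\delta_\xi=B_0$. ∎

### B.3 Proof of Lemma 6.1

By (10), the condition is $|f|\le|1-s|$. If $s\le1$, then $f\ge0$, and $f\le1-s$ is equivalent to $r\ge s$. If $s>1$, then $f\ge-(s-1)$ always holds. The remaining inequality $f\le s-1$ is equivalent to $(1-\kappa_1)(1-r)\le(1+\kappa_1)(s-1)$. ∎
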